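# The Price of a Shared Top-k Mask in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsification saves bandwidth on both links of a federated learning (FL) system, and fits secure aggregation, when all clients use one mask. They would like to use the top-$k$ mask of the average gradient, which none of them knows. We study how many bits it costs to train as if it were known.

Let the global objective $f$ be $L$-smooth with initial gap $\Delta$, and let $T=L\Delta/\varepsilon^2$. In $O(T)$ steps, centralized top-$k$ descent finds a model that is no worse than the initial one and whose gradient has top-$k$ norm at most $\varepsilon$. Given shared randomness and exact local gradients, we reach this goal through secure sums with $\tilde O(kT^{3/2})$ bits per client, counting both links. The bound is polylogarithmic in the dimension and assumes nothing about gradient sparsity or heterogeneity. It improves to $\tilde O(kT(1+\delta\sqrt T/L))$ if one client's objective differs from $f$ by a $\delta$-smooth function, and to $\tilde O(kT)$ if $f$ is convex.

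In dimension $\Omega(kT^3)$, these bounds are optimal up to logarithms, among all protocols with three clients and among secure-sum protocols with more. Nonconvex optimality refers to the class in which only $f$ must be $L$-smooth. If every client must be $L$-smooth, we still prove that $\Omega(kT^{6/5})$ bits are necessary in the worst case.

## 1 Introduction

Local top-$k$ sparsification shrinks each upload, but different clients keep different coordinates. The aggregate then fills in, which hurts both the downlink and secure aggregation. Hybrid Gradient Compression (HGC) [Hu *et al.*, 2024] avoids this by imposing one client's mask on everybody. Its authors attribute its compression ratio to three redundancies: intrinsic (within a gradient), cross-client, and temporal.

The analysis of HGC starts from a contraction coefficient that is allowed to equal one, so it does not say how good a shared mask can be. The natural benchmark is a central trainer that applies top-$k$ to the exact average gradient. Two questions follow. How many bits does a federation need to match this trainer? And what does each redundancy contribute?

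A direct approach sketches every average gradient afresh. Finding a coordinate of size $\varepsilon$ in a gradient of norm $R$ takes about $R^2/\varepsilon^2$ measurements, and this ratio can be of order $T$. The resulting guarantee is $\tilde O(kT^2)$ bits, whereas the central trainer's updates occupy only $\tilde O(kT)$ bits.

We show that the answer for nonconvex objectives lies strictly between the two. In high dimension, with smoothness required only of $f$ and of the leading client's deviation from $f$, it is

$$
\tilde\Theta\Big(kT\Big(1+\frac{\delta}{L}\sqrt T\Big)\Big). \tag{1}
$$

Each redundancy has a visible role. Intrinsic redundancy replaces the dimension by $k$. Temporal redundancy lowers the overhead from $T$ to $\sqrt T$. Cross-client redundancy multiplies that overhead by $\delta/L$.

Our contributions are as follows.

- We design Shared-Mask Tracking (SMT), which attains (1) and works for any compressor with a finite codebook. For convex $f$, its overhead is polylogarithmic under arbitrary heterogeneity.
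- We prove the matching lower bound for $d=\Omega(kT^3)$. It allows arbitrary encoders, interaction, local computation and a free downlink. With more than three clients, it assumes that the non-leading clients communicate through secure sums.
- When every client must also be $L$-smooth, the same construction gives $\Omega(kT^{6/5})$ for $\delta=L$, and still matches (1) for $\delta\le LT^{-3/10}$.
- If the compressor retains a fraction $\alpha$ of the global gradient's energy along the trajectory, SMT finds an ordinary stationary point with overhead $\tilde O(\alpha^{-1/2})$ over the central trainer's bound. Fresh sketches give overhead $\tilde O(\alpha^{-1})$.

Section 2 sets up the problem and reviews earlier work. Section 3 describes SMT, Section 4 analyzes it, and Section 5 presents the lower bounds. Section 6 concludes. The proofs are in the appendices.

## 2 Backgrounds

There are $N$ clients. Client $i$ holds a differentiable function $f_i:\mathbb R^d\to\mathbb R$, and the global objective is $f=\frac1N\sum_i f_i$. Training starts at $0$. Client 1 is the *leader*. All clients participate throughout and share a source of randomness.

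In a *secure sum*, each client submits an element of a finite abelian group and the server learns the total [Bonawitz *et al.*, 2017]. Each client is charged the length of one group element. We do not count key setup or local computation. A *secure-sum protocol* is one in which clients other than the leader reach the server only in this way. The *cost* of a protocol is the largest number of bits that any client sends and receives.

A *codebook* is a symmetric set $\mathcal C$ of at most $2^B$ unit vectors. We write

$$
\|g\|_{\mathcal C}=\max_{c\in\mathcal C}\langle g,c\rangle,\qquad \|g\|_{(k)}=\|\mathrm{Top}_k(g)\|,
$$

where $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Plateau).** A point $w$ is an *$\varepsilon$-plateau* for $\mathcal C$ if $f(w)\le f(0)$ and $\|\nabla f(w)\|_{\mathcal C}\le\varepsilon$. It is a *top-$k$ $\varepsilon$-plateau* if this holds with $\|\cdot\|_{(k)}$ in place of $\|\cdot\|_{\mathcal C}$.

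A plateau is where compressed descent stalls even with full knowledge of the gradient. The top-$k$ condition is $\ell_\infty$-stationarity for $k=1$ and Euclidean stationarity for $k=d$.

**Shared masks.** ScaleCom [Chen *et al.*, 2020] rotates the client that chooses the mask, and its analysis assumes overlap with the true top-$k$ set. ARC-Top-$K$ [Chen *et al.*, 2025] chooses rows from a shared sketch, with the same worst-case contraction as random selection. Our central benchmark is greedy coordinate descent or matching pursuit [Nutini *et al.*, 2015; Locatello *et al.*, 2018].

**Sketching.** Sketched-SGD [Ivkin *et al.*, 2019] and FetchSGD [Rothchild *et al.*, 2020] are the closest algorithms. They recover large coordinates of the aggregate from linear sketches. The former has dimension-dependent guarantees, and the latter assumes heavy hitters along the trajectory. Sparsity of gradients or gradient residuals is also used to save oracle queries [Qiu and Tong, 2024; Dorn, 2026]. Our plateau guarantees need no such structure.

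**Tracking.** SMT combines known devices:

- Estimating gradient differences comes from variance reduction [Fang *et al.*, 2018].
- Dyadic decompositions are used in continual counting and private optimization [Dwork *et al.*, 2010; Asi *et al.*, 2021], and together with heavy-hitter sketches in interior point methods [van den Brand *et al.*, 2020].
- Predicting with one similar client goes back to Shamir *et al.* [2014].
- Modular encoding removes dependence on the size of local vectors, as in Davies *et al.* [2021].

**Lower bounds.** The nonconvex bounds of Huang *et al.* [2022] and Tyurin [2025] restrict the algorithms and compressors. Unrestricted protocols were studied by Tsitsiklis and Luo [1987] for convex minimization. We use the gap-$\ell_\infty$ argument of Bar-Yossef *et al.* [2004], which Price and Woodruff [2011] applied to sparse recovery, and a chain in the spirit of Carmon *et al.* [2020]. The exponent $\varepsilon^{-3}$ also occurs in stochastic optimization [Arjevani *et al.*, 2023], whereas our gradients are exact. To our knowledge, the bound (1) and the embedding that proves its optimality are new.

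| Setting | Fresh sketches | SMT | Lower bound |
|---|---|---|---|
| Convex | $kT^2$ | $kT$ | $kT$ |
| Nonconvex | $kT^2$ | $kT^{3/2}$ | $kT^{3/2}$ |
| Nonconvex, similar leader | $kT^2$ | $kT(1+\delta\sqrt T/L)$ | $kT(1+\delta\sqrt T/L)$ |
| As above, all clients $L$-smooth | $kT^2$ | $kT(1+\delta\sqrt T/L)$ | $kT(1+\min\{\delta\sqrt T/L,\,T^{1/5}\})$ |

Table 1: Bits per client to find a top-$k$ $\varepsilon$-plateau, up to logarithms. The lower bounds hold under the conditions of Theorem 3.

## 3 Shared-Mask Tracking

The leader predicts how the global gradient changes, the federation measures the prediction error, and the leader compresses the corrected prediction. The predictor is a function $h$, equal to $f_1$ or to $0$. If $h=0$, the server can perform the leader's work.

### 3.1 Hybrid Compression

**Measurement.** Suppose the clients hold vectors with mean $v$, and a bound $V\ge\|v\|$ is public. They project their vectors on common Gaussian directions, round the results, and compute secure sums, which the server broadcasts. We denote the resulting estimate of $v$ by $\mathrm{Sketch}(v;V)$. Lemma 2 gives its cost.

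**Prediction.** Training runs in phases. A phase has a starting point $w_0$, a tolerance $\tau$, a bound $R\ge\|\nabla f(w_0)\|$, and a step limit $S$. For $t\ge1$, let $\mathrm{low}(t)$ be the largest power of two dividing $t$, and let $\pi(t)=t-\mathrm{low}(t)$. With $V_0=R$, the leader forms

$$
\begin{aligned}
\hat g_0&=\mathrm{Sketch}(\nabla f(w_0);V_0),\\
\hat g_t&=\hat g_{\pi(t)}+\nabla h(w_t)-\nabla h(w_{\pi(t)})+\mathrm{Sketch}(v_t;V_t),\\
v_t&=\nabla(f-h)(w_t)-\nabla(f-h)(w_{\pi(t)}).
\end{aligned}\tag{2}
$$

The vector $v_t$ is a mean of locally known vectors, because the leader can subtract $N$ times the change in $\nabla h$ from its own gradient difference.

**Selection.** Let $a_t=\|\hat g_t\|_{\mathcal C}$. If $a_t\le3\tau/4$, the phase *stops* at $w_t$. Otherwise the leader announces a codeword $c_t$ with $\langle\hat g_t,c_t\rangle=a_t$, and everybody sets

$$
w_{t+1}=w_t-\eta c_t,\qquad \eta=\tau/(2L).
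$$

After $S$ steps, the phase is *exhausted* and returns $w_S$.

### 3.2 Optimization Techniques

**Restarts.** For nonconvex $f$, with $f-h$ being $\delta$-smooth, we use

$$
V_t=\delta\eta\,\mathrm{low}(t),\qquad S=\lceil R/(\delta\eta)\rceil, \tag{3}
$$

where $S=\infty$ if $\delta=0$. An exhausted phase is followed by a new one at the returned point.

**Paying with descent.** For convex $f$, we use one phase with $h=0$, $S=\infty$ and

$$
V_t^2=8\tau\sum_{r=\pi(t)}^{t-1}a_r. \tag{4}
$$

Everybody can compute (4) from the broadcast sums.

## 4 Analysis

### 4.1 Selection of the Compressor

**Lemma 1 (Codebooks).** *The best approximation of $g$ by a multiple of a codeword has squared error $\|g\|^2-\|g\|_{\mathcal C}^2$. Moreover, there is a codebook of $k$-sparse vectors with $B=O(k\log(ed/k))$ and $\frac78\|g\|_{(k)}\le\|g\|_{\mathcal C}\le\|g\|_{(k)}$ for all $g$.*

**Remark.** The first statement covers any combination of sparsification, quantization and encoding that outputs a scalar times one of $2^B$ fixed directions. By the second, every result below applies to top-$k$ plateaus with $B=\tilde O(k)$.

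**Lemma 2 (Secure measurement).** *Let $\gamma>0$ and $0<p<1/2$. There is a procedure $\mathrm{Sketch}(v;V)$ that uses*

$$
b=\big\lceil32(1+V^2/\gamma^2)\ln(2^{B+1}/p)\big\rceil
$$

*secure sums of $O(\log(Nb))$ bits each. If $\|v\|\le V$, its output $\hat v$ satisfies $\|\hat v-v\|_{\mathcal C}\le\gamma$ with probability at least $1-p$.*

**Remark.** Only the mean has to be bounded. The individual vectors can be arbitrary.

### 4.2 Convergence and Communication Cost

**Assumption 1 (Global smoothness).** *The function $f$ is $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. We set $T=L\Delta/\varepsilon^2$ and take $T\ge1$.*

**Assumption 2 (Predictor).** *The function $f-h$ is $\delta$-smooth, where $0\le\delta\le L$.*

Assumption 2 always holds with $h=0$ and $\delta=L$. The parameters are known to all parties. The notation $\tilde O$ hides powers of logarithms of $N$, $B$, $T$, $1/p$ and, where relevant, $d$ and $1/\alpha$.

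**Theorem 1 (Nonconvex objectives).** *Under Assumptions 1 and 2, let $R\le\sqrt{2L\Delta}$ be a positive bound on $\|\nabla f\|$ over $\{f\le f(0)\}$. With probability at least $1-p$, SMT finds an $\varepsilon$-plateau for $\mathcal C$ in at most $8T$ steps. Its cost is*

$$
\tilde O\Big(B\Big(T+\frac{\delta\Delta R}{\varepsilon^3}\Big)\Big).
$$

*The value $R=\sqrt{2L\Delta}$ is always valid and gives cost $\tilde O(BT(1+\delta\sqrt T/L))$.*

**Theorem 2 (Convex objectives).** *Under Assumption 1, if $f$ is convex, SMT finds an $\varepsilon$-plateau for $\mathcal C$ with probability at least $1-p$ and cost $\tilde O(BT)$.*

**Remark.** Over $n$ steps, a nonconvex gradient can move by order $n\varepsilon$. A convex gradient moves, on average, by order $\sqrt n\,\varepsilon$, because it must pay for its motion with descent. Measurement cost is quadratic in this distance, which explains the different bounds.

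Ordinary stationarity follows when the compressor contracts the global gradient.

**Corollary 1 (Contractive compressors).** *Under Assumptions 1 and 2, for each $\alpha\in(0,1]$ there is a variant of SMT with cost*

$$
\tilde O\Big(\frac{BT}{\alpha}\Big(1+\frac{\delta}{L\sqrt\alpha}\Big)\Big)
$$

*and the following guarantee, with probability at least $1-p$. If $\|\nabla f\|_{\mathcal C}^2\ge\alpha\|\nabla f\|^2$ at every iterate where $\|\nabla f\|>\varepsilon$, then the output satisfies $\|\nabla f\|\le\varepsilon$. For convex $f$, cost $\tilde O(BT/\alpha)$ suffices.*

**Remark.** The central trainer's bound is $O(BT/\alpha)$, and fresh sketches give $\tilde O(BT/\alpha^2)$. No contraction is assumed for local gradients, gradient differences or error buffers.

## 5 Lower Bounds

We now compare SMT with every protocol. The server must output a top-$k$ $\varepsilon$-plateau with probability at least $2/3$ on each instance of the class considered. The parameter $H$ bounds the smoothness of individual clients, and $H=\infty$ imposes no restriction.

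**Theorem 3 (Optimality).** *There are absolute constants $c,C>0$ such that the following holds. Let $T\ge C$, $d\ge CkT^3$ and $0\le\delta\le L\le H$. Consider instances that satisfy Assumptions 1 and 2 with $h=f_1$, and in which every $f_i$ is $H$-smooth. Take either an arbitrary randomized protocol with $N=3$, or a secure-sum protocol with any $N\ge3$. In the worst case, some client sends at least*

$$
c\,kT\Big(1+\min\Big\{\frac{\delta\sqrt T}{L},\ \Big(\frac{H\sqrt T}{L}\Big)^{2/5}\Big\}\Big) \tag{5}
$$

*bits. The bound $ckT$ holds even for convex quadratics with $\delta=0$ and $H=L$.*

**Remark.** The bound matches Theorem 1 up to logarithms whenever $H/L\ge(\delta/L)^{5/2}T^{3/4}$. In particular, $H=LT^{3/4}$ suffices for every $\delta$. For $H=\delta=L$, it gives $\Omega(kT^{6/5})$. Together with Theorem 2, this separates convex from nonconvex training by a polynomial factor even when all clients are $L$-smooth.

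The hard instance consists of $k$ chains. Each stage of a chain has one useful coordinate, hidden in a dense vector of tiny random entries. Neither of two client groups knows this coordinate, and locating it costs $\Omega(T)$ bits on average. Gates keep the total weight of exposed stages bounded, so the objective remains smooth and its gap remains small. A plateau must reveal a constant fraction of all the useful coordinates, unless it is strongly correlated with the dense vectors. We show that such correlation is also expensive. The argument uses both conditions in Definition 1.

## 6 Conclusion

For $L$-smooth global objectives in high dimension, we have determined up to logarithms the cost of reaching the point where centralized top-$k$ descent stalls. Sharing the mask costs a polylogarithmic factor for convex objectives and a factor $1+\delta\sqrt T/L$ for nonconvex ones. Three cases remain open:

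- When every client is $L$-smooth and $\delta=L$, the exponent of $T$ lies between $6/5$ and $3/2$.
- Theorem 3 does not cover dimensions below $CkT^3$.
- We have not shown that the dependence on $R$ in Theorem 1, or on $\alpha$ in Corollary 1, is optimal throughout its range.

## Appendix A Proofs of the Upper Bounds

### A.1 Codebooks and Measurements

**Proof of Lemma 1.** The first statement is orthogonal projection onto the best codeword. For the second, take a $1/2$-net of size at most $5^k$ on the unit sphere of each $k$-coordinate subspace, and add the negatives of its points. Unit vectors at distance at most $1/2$ have inner product at least $7/8$. ∎

**Proof of Lemma 2.** Draw shared independent vectors $r_1,\dots,r_b\sim\mathcal N(0,I)$. Put $\lambda^2=2\ln(2^{B+3}b/p)$ and $\mu=\gamma/\lambda$.

For each $j$, client $i$ rounds $\langle v_i,r_j\rangle/\mu$ to the nearest integer. It submits this integer modulo the least power of two exceeding $2N(\lambda^2V/\gamma+1)$, which takes $O(\log(Nb))$ bits. Let $y_j$ be $\mu/N$ times the centered representative of the sum, and set $\hat v=\frac1b\sum_jy_jr_j$.

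By Gaussian tail bounds, with probability at least $1-p/2$ we have $|\langle v,r_j\rangle|\le\lambda V$ and $|\langle c,r_j\rangle|\le\lambda$ for all $j$ and all $c\in\mathcal C$. Then every integer sum is decoded correctly, and $|y_j-\langle v,r_j\rangle|\le\mu/2$. Rounding therefore changes $\langle\hat v,c\rangle$ by at most $\gamma/2$.

For fixed $c$, the product $\langle v,r_j\rangle\langle c,r_j\rangle$ is distributed as $a_+\zeta_+^2-a_-\zeta_-^2$, where $\zeta_\pm$ are independent standard normals and $a_\pm=(\|v\|\pm\langle v,c\rangle)/2$. Its mean is $\langle v,c\rangle$. Its centered log moment generating function at $s$ is at most $2s^2V^2$ when $|s|V\le1/4$.

Take $s=\gamma/(8(V^2+\gamma^2))$ in Chernoff's bound. The empirical mean exceeds $\langle v,c\rangle+\gamma/2$ with probability at most

$$
\exp\Big(-\frac{b\gamma^2}{32(V^2+\gamma^2)}\Big)\le\frac{p}{2^{B+1}}.
$$

A union bound over $\mathcal C$ finishes the proof. ∎

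### A.2 One Phase

In a phase with tolerance $\tau$, put $\ell=1+\lceil\log_2(8L\Delta/\tau^2+1)\rceil$ and use accuracy $\gamma=\tau/(4\ell)$ in every sketch.

Each analysis below bounds the number of sketches. We divide the failure probability $p$ equally among them and abort if the stated bounds on steps, sketches or bits would be exceeded. Sketches use fresh randomness. Thus, with probability at least $1-p$, every sketch called with a valid norm bound is accurate. We work on this event and write $g_t=\nabla f(w_t)$.

**Lemma 3 (Phase guarantees).** *Suppose $f(w_0)\le f(0)$ and the bounds $V_0,\dots,V_t$ are valid. Then $\|\hat g_t-g_t\|_{\mathcal C}\le\tau/4$. If the phase stops at $w_t$, this point is a $\tau$-plateau. Otherwise,*

$$
f(w_t)-f(w_{t+1})\ge\frac{\eta a_t}{3}\ge\frac{\eta\tau}{4}=\frac{\tau^2}{8L},\qquad \|g_t\|_{\mathcal C}\le\frac43a_t. \tag{6}
$$

*A phase with $n$ steps costs $\tilde O(B)\,(1+n+\tau^{-2}\sum_tV_t^2)$ bits.*

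**Proof.** Use induction on $t$. The earlier decreases imply $t\le8L\Delta/\tau^2$. By (2), $\hat g_t-g_t$ is the sum of the sketch errors at $t,\pi(t),\pi(\pi(t)),\dots,0$. There are at most $\ell$ such terms, which proves the error bound and the claim about stopping.

If $a_t>3\tau/4$, smoothness gives

$$
f(w_t)-f(w_{t+1})\ge\eta(a_t-\tau/4)-L\eta^2/2=\eta(a_t-\tau/2)\ge\eta a_t/3.
$$

Also $\|g_t\|_{\mathcal C}\le a_t+\tau/4\le4a_t/3$. The cost follows from Lemma 2, plus $B+1$ bits per announcement. ∎

### A.3 Proof of Theorem 1

Since $\|w_t-w_{\pi(t)}\|\le\eta\,\mathrm{low}(t)$, Assumption 2 makes the bounds (3) valid. For $\delta>0$, sketches occur only at times $t\le S-1<R/(\delta\eta)$. Hence

$$
\sum_tV_t^2\le R^2+\delta^2\eta^2\sum_{i:\,2^i\le S-1}\frac{S-1}{2^i}\,4^i\le3R^2. \tag{7}
$$

For $\delta=0$ the sum is $R^2$. By (6), an exhausted phase decreases $f$ by at least

$$
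S\eta\tau/4\ge R\tau/(4\delta). \tag{8}
$$

Run phases with $\tau=\varepsilon$ until one stops. There are at most $8T$ steps in total and at most $1+4\delta\Delta/(R\varepsilon)$ phases. Every phase except the last takes a step. Lemma 3 and (7) therefore bound the cost by

$$
\tilde O(B)\Big(T+\frac{R^2}{\varepsilon^2}+\frac{\delta\Delta R}{\varepsilon^3}\Big),
$$

and $R^2/\varepsilon^2\le2T$. Finally, $\|\nabla f(w)\|^2\le2L(f(w)-\inf f)$ shows that $R=\sqrt{2L\Delta}$ is valid. ∎

### A.4 Proof of Theorem 2

Take $\tau=\varepsilon$ and $R=\sqrt{2L\Delta}$. We prove by induction that (4) is valid, so we may assume (6) at all times before $t$.

Put $s=\pi(t)$ and $A=\eta\sum_{j=s}^{t-1}a_j$. Let $r$ minimize $a_r$ over $s\le r<t$. Convex $L$-smooth functions satisfy [Nesterov, 2004, Theorem 2.1.5]

$$
\|\nabla f(x)-g_r\|^2\le2L\big(f(x)-f(w_r)-\langle g_r,x-w_r\rangle\big).
$$

For $x\in\{w_s,w_t\}$, the displacement $x-w_r$ is a sum of at most $t-s$ codewords scaled by $\eta$. Thus

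$$
|\langle g_r,x-w_r\rangle|\le\tfrac43a_r\eta(t-s)\le\tfrac43A.
$$

Convexity gives $f(w_s)-f(w_r)\le\sum_{j=s}^{r-1}\eta\|g_j\|_{\mathcal C}\le\frac43A$, and descent gives $f(w_t)\le f(w_r)$. Consequently,

$$
\|g_t-g_s\|^2\le2\big(\tfrac{16}{3}LA+\tfrac83LA\big)=16LA=V_t^2.
$$

Each time index belongs to at most $\ell$ intervals $[\pi(t),t)$, one for each value of $\mathrm{low}(t)$. By (6), $\eta\sum_ja_j\le3\Delta$. Therefore $\sum_tV_t^2\le(2+48\ell)L\Delta$, and Lemma 3 gives the result. ∎

### A.5 Proof of Corollary 1

Let $R_j=2^{-j}\sqrt{2L\Delta}$ and start with $j=0$. While $R_j>\varepsilon$, run a phase from the current point with $R=R_j$, $\tau=\sqrt\alpha R_j/2$ and the rule (3). If the phase stops, increase $j$ by one. If it is exhausted, reset $j$ to zero.

When a phase stops, the contraction hypothesis gives $\|\nabla f\|\le\max\{\varepsilon,R_{j+1}\}$. The bound $R_0$ is always valid. So each phase starts with a valid bound, and the final point has $\|\nabla f\|\le\varepsilon$.

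By (6), there are at most $32T/\alpha$ steps. By (8), at most $8\delta\Delta/(\sqrt\alpha\,\varepsilon^2)$ phases are exhausted. At most $1+\log_2\sqrt{2T}$ consecutive phases stop. By (7), each phase costs $\tilde O(B/\alpha)$ in addition to $\tilde O(B)$ per step. Summing gives the stated cost.

For convex $f$, apply Theorem 2 with tolerance $\sqrt\alpha\,\varepsilon$. ∎

## Appendix B Proof of Theorem 3

The notation in this appendix is independent of Appendix A.

### B.1 Reduction to Two Parties

Choose two disjoint groups of $n_0=\lfloor(N-1)/2\rfloor\ge N/4$ clients, neither containing the leader. Alice simulates one group and Bob the other. All remaining clients will hold a fixed public function, so both players can simulate them and the server.

For $N=3$, the players exchange the uplink messages of their clients. In a secure-sum protocol, they exchange their groups' partial sums. In either case, an uplink of $Z/2$ bits per client gives a two-party protocol with at most $Z$ bits.

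For a given input distribution, we may fix all coins while retaining success probability at least $2/3$. The output is then a function of the transcript and takes at most $2^Z$ values.

### B.2 The Convex Bound

Let $K=\lfloor kT/2\rfloor\ge k$ and $\lambda=2\varepsilon/(L\sqrt k)$. Alice receives a uniform $v\in\{\pm1\}^K$, and

$$
f(w)=\frac L2\sum_{j\le K}(w_j-\lambda v_j)^2.
$$

Every client holds the quadratic part, and Alice's clients also hold $N/n_0$ times the affine part. Then $f(0)\le\Delta$, every client is convex and $L$-smooth, and $f-f_1$ is affine.

If $w_jv_j\le0$, then $|\partial_jf(w)|\ge2\varepsilon/\sqrt k$. A plateau therefore has at most $k/4\le K/4$ such indices. For fixed $w$, Hoeffding's inequality bounds the probability of this event by $e^{-K/8}$. Hence $2^Ze^{-K/8}\ge2/3$, and $Z=\Omega(kT)$ once $T$ exceeds a constant.

### B.3 Locating Hidden Coordinates

Consider the staircase

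$$
(0,0),(1,0),(1,1),(2,1),\dots,(m,m),
$$

which has $2m$ edges. There are $K$ blocks, each with $D$ cells. Independently for each cell $(s,j)$, choose a uniform edge $E_{sj}$ and a uniform endpoint $X_{sj}$ of that edge. Independently choose a uniform $J_s\in[D]$ for each block.

The input $(a_{sj},b_{sj})$ equals $(m,0)$ if $j=J_s$, and equals $X_{sj}$ otherwise. Alice receives $a$ and Bob receives $b$.

**Lemma 4 (Search cost).** *If a deterministic $Z$-bit protocol produces guesses $\hat J_s$ from its transcript, then*

$$
\frac1K\sum_s\Pr[\hat J_s=J_s]\le\frac1D+16m\sqrt{\frac Z{KD}}.
$$

**Proof.** We adapt the argument of Bar-Yossef *et al.* [2004]. Let $d_H^2(P,Q)=1-\sum\sqrt{PQ}$ be the squared Hellinger distance. We use three standard facts found there:

- $d_H$ is a metric.
- Total variation distance is at most $\sqrt2\,d_H$.
- The mutual information, in bits, between a uniform bit and a sample from the corresponding one of $P,Q$ is at least $d_H^2(P,Q)$.

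Let $\Pi$ be the transcript and $W=(E,J)$. The $X_{sj}$ are independent given $W$, so

$$
\sum_{s,j}I(X_{sj};\Pi\mid W)\le Z. \tag{9}
$$

Fix $s$ and distinct $i,j$. Let $I_{sij}$ be the information in the $(s,j)$ term of (9), conditioned on $J_s=i$. Let $W^-$ be $W$ with $E_{sj}$ and $J_s$ omitted. Write $P_y$ for the law of $(W^-,\Pi)$ when $J_s=i$ and cell $(s,j)$ is overwritten with $y$.

The average of $d_H^2(P_y,P_{y'})$ over the staircase edges $yy'$ is at most $I_{sij}$. By Cauchy–Schwarz, every vertex $y$ of the staircase therefore satisfies

$$
d_H(P_{(0,0)},P_y)\le2m\sqrt{I_{sij}}.
$$

Given $W^-$ and $J_s=i$, the players' other inputs are independent, because only one entry varies along each edge. By the rectangle property, the conditional probability of a transcript under $P_{(a,b)}$ factors as $A_aB_b$. Apply $\sqrt{A_0A_m}\,(B_0+B_m)/2\ge\sqrt{A_0B_0A_mB_m}$, sum over transcripts and average over $W^-$. This gives

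$$
d_H^2(P_{(0,0)},P_{(m,0)})+d_H^2(P_{(0,m)},P_{(m,m)})\le2d_H^2(P_{(0,0)},P_{(m,m)}).
$$

Hence every staircase law $P_y$ is within total variation $\sqrt2(1+\sqrt2)\,2m\sqrt{I_{sij}}\le8m\sqrt{I_{sij}}$ of $P_{(m,0)}$.

Let $\mu_i$ be the law of $\Pi$ given $J_s=i$. It is a mixture of the transcript marginals of the staircase laws. The transcript marginal of $P_{(m,0)}$ has $(m,0)$ in both cells $i$ and $j$, so it is unchanged when their roles are exchanged. Therefore

$$
\mathrm{TV}(\mu_i,\mu_j)\le8m\big(\sqrt{I_{sij}}+\sqrt{I_{sji}}\big).
$$

This also holds for $i=j$, where $I_{sii}=0$.

Average the inequality $\mu_i(\hat J_s=i)\le\mu_j(\hat J_s=i)+\mathrm{TV}(\mu_i,\mu_j)$ over $s,i,j$. The first term on the right averages to $1/D$. Jensen's inequality and (9) bound the second as claimed. ∎

### B.4 One Chain

Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. The constant $\beta$ below is fixed in Lemma 6 and depends only on $\chi$. The constants $C,C_1,\dots,C_4$ depend only on $\chi$ and $\beta$. The constant $C_0$ is chosen last and is sufficiently large.

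For integers $M\ge1$ and $G\ge C_0M$, put

$$
\Lambda=\frac{G^2}{M},\qquad m=\lceil C_0M^{3/2}\rceil,\qquad\theta=\frac1{2m-1},\qquad D=\frac{G^2}{\theta^2}.
$$

Thus $\Lambda\ge G$ and $\theta\le1/(C_0M^{3/2})$.

From $M$ blocks of the inputs in Section B.3, form $u_{sj}=\theta(2a_{sj}-2b_{sj}-1)$. Then

$$
u_s=e_{J_s}+\xi_s.
$$

Here $\xi_{sJ_s}=0$, and given $J$ the other entries of $\xi$ are independent and uniform on $\{\pm\theta\}$.

The chain has variables $x=(x_1,\dots,x_M)$ with $x_s\in\mathbb R^D$. Define

$$
\psi(t)=\begin{cases}\Lambda t^2/2,&|t|\le1/\Lambda,\\ |t|-1/(2\Lambda),&|t|>1/\Lambda,\end{cases}
\qquad
\varphi(t)=\beta\int_0^ty^2\chi(y^2/4)\,dy,
$$

and the gates

$$
q(y)=\chi(\|y\|^2/2)^2,\qquad Q_s=\sum_{i<s}q(x_i),\qquad\omega_s=e^{-Q_s}.
$$

Applying $\varphi$ coordinatewise, set

$$
\begin{aligned}
P(x)&=\sum_{s,j}\psi(x_{sj}),\\
\Phi_s(x)&=\varphi(x_s)+2\omega_s\,\chi(\|x_s\|^2)\,x_s,\\
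F_u(x)&=P(x)-\sum_s\langle u_s,\Phi_s(x)\rangle.
\end{aligned}\tag{10}
$$

The function $F_u$ is affine in $u$, so it can be split between Alice and Bob.

Call block $s$ *open* if $\|x_s\|^2\le2$. The second term of $\Phi_s$ and its derivatives vanish unless the block is open. Each open block has $q(x_s)=1$, so the $n$-th open block has $Q_s\ge n-1$. Since $(1+Q)e^{-Q}$ is decreasing,

$$
\sum_{s\text{ open}}(1+Q_s)\,\omega_s\le\sum_{n\ge0}(1+n)e^{-n}<3. \tag{11}
$$

**Lemma 5 (Smoothness and gap).** *For any vectors $u'_s$, the function $\sum_s\langle u'_s,\Phi_s\rangle$ is $C\max_s\|u'_s\|$-smooth. For $u$ as above, $F_u(0)=0$ and $F_u\ge P/2-C_1M$.*

**Proof.** The terms involving $\varphi$ have a diagonal Hessian bounded by $C\|u'\|_\infty$.

Since $\|\nabla q\|^2\le Cq$ and $\nabla^2q$ is bounded, we have $\|\nabla Q_s\|^2\le CQ_s$. The Hessian of $Q_s$ is block diagonal, so $\|\nabla^2Q_s\|\le C$. Thus $\omega_s$ and its first two derivatives have norm at most $C(1+Q_s)\omega_s$. The function $\chi(\|x_s\|^2)\langle u'_s,x_s\rangle$ and its first two derivatives are bounded by $C\|u'_s\|$. The product rule and (11) prove the smoothness claim.

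For the gap, boundedness of $\varphi$ and (11) give $\sum_s|\Phi_{sJ_s}|\le CM$. Next, $|\varphi(t)|\le C\min\{t^2,1\}\le2C\psi(t)$. Hence $\sum_s|\langle\xi_s,\varphi(x_s)\rangle|\le P/4$ when $C_0$ is large.

Finally, $\lambda|t|\le\psi(t)/4+2\lambda^2/\Lambda$ for $0\le\lambda\le1/4$. Apply this in each open block with $\lambda=2\theta\omega_s$. The remaining contribution of $\xi$ is at most

$$
\frac P4+\frac{8D\theta^2}{\Lambda}\sum_{s\text{ open}}\omega_s^2\le\frac P4+24M.
$$

Adding the three bounds proves the claim. ∎

Let $F^\circ$ denote (10) with $\xi$ replaced by zero.

**Lemma 6 (Stationary points reveal the chain).** *If $P(x)\le8C_1M$ and $\|\nabla F^\circ(x)\|_\infty\le1/2$, then $J_s$ is the unique largest coordinate of $x_s$ in absolute value, for every $s$.*

**Proof.** Write $z_s=x_{sJ_s}$. Then

$$
F^\circ=P-\sum_s\varphi(z_s)-\Gamma,\qquad\Gamma=2\sum_s\omega_s\chi(\|x_s\|^2)z_s.
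$$

Differentiating and using (11) gives a constant $C_2\ge1$, independent of $\beta$, such that

$$
|\partial_{sJ_s}\Gamma|\le C_2,\qquad|\partial_{sj}\Gamma|\le C_2\max_{i\text{ open}}|z_i|\quad(j\ne J_s). \tag{12}
$$

The maximum is zero if no block is open. Set $z_*=1/(4C_2)$ and $\beta=(C_2+2)/z_*^2$.

If $z_*\le|z_s|\le2$, then $\varphi'(z_s)=\beta z_s^2\ge C_2+2$. Since $|\psi'|\le1$, this gives $\partial_{sJ_s}F^\circ\le-1$, which is excluded. So each block has $|z_s|<z_*$ or $|z_s|>2$. In particular, every open block has $|z_s|<z_*$.

For $j\ne J_s$, (12) now gives $|\psi'(x_{sj})|\le3/4$, and hence $|x_{sj}|<1/\Lambda$. The total squared norm of these coordinates is at most

$$
2P/\Lambda\le16C_1M^2/G^2\le1/2.
$$

Suppose some block has $|z_s|<z_*$, and take the first one. Then $\|x_s\|^2<1$, so both $\chi(\|x_s\|^2)$ and $q(x_s)$ are locally equal to one. All earlier blocks have norm above two, so $\omega_s=1$. It follows that

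$$
\partial_{sJ_s}F^\circ=\psi'(z_s)-\varphi'(z_s)-2\le-1,
$$

a contradiction. Thus $|z_s|>2$ for every $s$, while all other coordinates have magnitude below $1/\Lambda\le1$. ∎

Call the chain *spoiled at $x$* if $P(x)\le8C_1M$ and $\|\nabla F_u(x)-\nabla F^\circ(x)\|_\infty>1/4$.

**Lemma 7 (Spoiling is rare).** *For each fixed $x$, the chain is spoiled at $x$ with probability at most $e^{-32MG^2}$.*

**Proof.** We may assume $P(x)\le8C_1M$. The partial derivative of $\sum_i\langle\xi_i,\Phi_i\rangle$ in coordinate $(s,j)$ equals

$$
\begin{aligned}
&\xi_{sj}\big(\varphi'(x_{sj})+2\omega_s\chi(\|x_s\|^2)\big)+4\omega_s\chi'(\|x_s\|^2)\,x_{sj}\langle\xi_s,x_s\rangle\\
&\quad-2\,\partial_jq(x_s)\sum_{i>s}\omega_i\chi(\|x_i\|^2)\langle\xi_i,x_i\rangle.
\end{aligned}
$$

By (11), its magnitude is at most $C_3(\theta+\max_i|\langle\xi_i,x_i\rangle|)$.

Let $y_i$ retain the coordinates of $x_i$ with magnitude at most $1/\Lambda$. The other coordinates satisfy $|t|\le2\psi(t)$, so

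$$
|\langle\xi_i,x_i-y_i\rangle|\le2\theta P\le16C_1/C_0.
$$

For large $C_0$, spoiling therefore requires $|\langle\xi_i,y_i\rangle|>1/(8C_3)$ for some $i$. On the other hand,

$$
\theta^2\|y_i\|^2\le\frac{2\theta^2P}{\Lambda}\le\frac{16C_1}{C_0^2MG^2}.
$$

Conditionally on $J$, Hoeffding's inequality and a union bound give probability at most $2M\exp(-c_1C_0^2MG^2)$, where $c_1>0$ is independent of $C_0$. For large $C_0$, this is at most $e^{-32MG^2}$. ∎

### B.5 Combining the Chains

Let $F$ be the sum of $k$ independent chains on disjoint variables. There are $K=kM$ blocks in total. Consider a deterministic $Z$-bit protocol that, with probability at least $2/3$, outputs $x$ with

$$
F(x)\le0,\qquad\|\nabla F(x)\|_{(k)}\le\sqrt k/8. \tag{13}
$$

We claim that

$$
Z\ge kMG^2/224^2. \tag{14}
$$

We may assume $Z\le kMG^2$. At a fixed point, independence and Lemma 7 bound the probability that at least $k/4$ chains are spoiled by $2^ke^{-8kMG^2}$. There are at most $2^Z$ possible outputs. So the probability that this happens at the actual output is at most $(4e^{-8})^{kMG^2}<1/100$.

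Suppose it does not happen and (13) holds. Each of the following affects fewer than $k/4$ chains:

- The chain is spoiled.
- Its value of $P$ exceeds $8C_1M$. Indeed, Lemma 5 and $F(x)\le0$ bound the sum of these values by $2C_1kM$.
- Its gradient has a coordinate of magnitude above $1/4$. This follows from the second condition in (13).

More than $k/4$ chains remain, and each satisfies the hypotheses of Lemma 6. Guessing the largest coordinate in every block therefore identifies an expected fraction at least

$$
\tfrac14\big(\tfrac23-\tfrac1{100}\big)>\tfrac17
$$

of the indices $J_s$. Since $D\ge m^2G^2$ and $D\ge14$, Lemma 4 gives $1/14\le16\sqrt{Z/(kMG^2)}$. This is (14).

### B.6 Assigning the Clients and Rescaling

Write $u=u^A+u^B$, where $u^A=\theta(2a-1)$ and $u^B=-2\theta b$ entrywise. Summing over all chains, give Alice's clients the function

$$
P-\frac N{n_0}\langle u^A,\Phi\rangle,
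$$

and give Bob's clients the analogous function with $u^B$. All other clients, including the leader, hold $P$. The average is $F$.

Each block of $u$ has norm at most $\sqrt{1+G^2}$. Each block of $u^A$ and $u^B$ has norm at most $2\sqrt D\le4Gm$. By Lemma 5, there is a constant $C_4$ such that:

- $F$ is $C_4\Lambda$-smooth;
- $F-P$ is $C_4G$-smooth;
- every client is $C_4(\Lambda+Gm)$-smooth.

Also, $F(0)-\inf F\le C_1kM$.

Replace each function $U$ by $w\mapsto(\sigma/\nu)U(\nu w)$, where

$$
\sigma=\frac{8\varepsilon}{\sqrt k},\qquad\sigma\nu=\frac L{2C_4\Lambda}.
$$

Call the rescaled average $f$. A top-$k$ $\varepsilon$-plateau of $f$ is exactly a point $w$ for which $x=\nu w$ satisfies (13). The function $f$ is $L$-smooth, and its gap is at most $128C_1C_4\varepsilon^2G^2/L$. The smoothness constant of $f-f_1$ is at most $LM/(2G)$, and that of every client is at most $\frac L2(1+mM/G)$.

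Choose

$$
G=\Big\lfloor\sqrt{\frac T{128C_1C_4}}\Big\rfloor,\qquad
M=\Big\lfloor\min\Big\{\frac{\delta G}{C_0L},\ \Big(\frac{HG}{2C_0L}\Big)^{2/5}\Big\}\Big\rfloor.
$$

For $T$ above a constant, $G=\Theta(\sqrt T)$. If $M=0$, the minimum in (5) is $O(1)$, and Section B.2 already proves the theorem.

Suppose $M\ge1$. Since $\delta\le L$, we have $G\ge C_0M$, as the construction requires. The gap is at most $\Delta$, and $f-f_1$ is $\delta$-smooth. Moreover,

$$
mM/G\le2C_0M^{5/2}/G\le H/L,
$$

so every client is $H$-smooth. The dimension is $kMD=O(kM^4G^2)=O(kT^3)$, and larger dimensions are obtained by adding unused coordinates.

By (14) and Section B.1, some client sends $\Omega(kMG^2)=\Omega(kMT)$ bits. Substituting the value of $M$ proves (5). ∎
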